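# A Short Proof of Consistency for Robust and Strong Robust Generalized Cross-Validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be the influence matrix of a Tikhonov regularized solution computed from $n$ noisy data, where the errors are independent and centred, with common variance and bounded fourth moments. Lukas showed that, under three conditions on a nonrandom sequence of regularization parameters, the shifted robust and strong robust GCV functions consistently estimate the corresponding robust loss and risk. We give a short self-contained proof. After centring, the prediction error and the residual sum of squares are the same quadratic statistic, evaluated at $A$ and at $I-A$. They have equal means, and one variance bound controls both. Under the first two conditions, the proof also gives a necessary and sufficient replacement for the third, together with convergence in mean square. In particular, the third condition can be dropped if the true solution is a fixed element of the underlying Hilbert space.

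*Subject Classifications:* 65J20, 65D10, 62G08

## 1 Introduction

Suppose that an unknown $f_0$ is observed through $y_i=L_if_0+\varepsilon_i$, $i=1,\dots,n$, with linear functionals $L_i$ and random errors $\varepsilon_i$. Write $Lf=(L_1f,\dots,L_nf)^T$. For $\lambda>0$, the Tikhonov regularized solution $f_\lambda$ minimizes

$$
n^{-1}\|Lf-y\|^2+\lambda\|Pf\|_W^2 \tag{1.1}
$$

over a Hilbert space $W$. Here $\|\cdot\|$ is the Euclidean norm and $P$ is an orthogonal projection, possibly the identity, whose null space has finite dimension. Let $A=A(\lambda)$ be the influence matrix, so that $Lf_\lambda=Ay$, and put

$$
\mu_1=n^{-1}\operatorname{tr}A,\qquad \mu_2=n^{-1}\operatorname{tr}A^2,\qquad \mu_{12}=(\mu_1-\mu_2)/\lambda .
$$

Generalized cross-validation (GCV) [1, 2, 12] selects $\lambda$ by minimizing

$$
V(\lambda)=\frac{n^{-1}\|(I-A)y\|^2}{(1-\mu_1)^2}. \tag{1.2}
$$

To guard against the occasional severe under-smoothing of GCV, the robust methods minimize instead

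$$
\overline V(\lambda)=\bigl(\gamma+(1-\gamma)w(\lambda)\bigr)V(\lambda),\qquad 0<\gamma<1. \tag{1.3}
$$

The weight $w=\mu_2$ gives robust GCV (RGCV) [9, 11], and $w=\mu_{12}$ gives the strong robust method (R$_1$GCV) of Lukas [10].

The main asymptotic result of [10] is its Theorem 4.3 for R$_1$GCV, with the companion Theorem 4.1 for RGCV. Under the assumptions recalled in Sections 2 and 4, these say that $\overline V$, shifted by a quantity independent of $\lambda$, consistently estimates a weighted sum of the prediction error and a variance of $f_\lambda$. The probabilistic part of the proof in [10] is taken from Theorems 3.1 and 3.3 of Gu [3], which give the simplest earlier argument known to us (see also [4]). That argument has three stages. It compares the loss with the risk, then the unbiased risk estimate with the loss, and then $V$ with the unbiased risk estimate.

We replace these stages by one lemma, applied to $A$ and to $I-A$. The point is that the eigenvalues of these two matrices have the same variance. Some ingredients are classical. The resulting formula for $EV$ is a rearrangement of the calculation behind the GCV theorem of [1, 2]. Centring $A$ at $\mu_1I$ is the idea of Li's nil-trace estimate [7, 8], and the variance formula for a quadratic form is standard. What we have not seen elsewhere is the treatment of the loss and the GCV function as two instances of one statistic whose variance is bounded by its mean.

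Section 2 derives the facts needed about $A$, and Section 3 proves the lemma. In Section 4 we prove consistency for a general weight $w$ (Theorem 4.1) and recover both theorems of [10] in full (Corollary 4.1). We also recover the equivalence of RGCV and modified GCV under the hypotheses of [10]. As in [10], these results concern nonrandom sequences $\lambda(n)$. The behaviour of the data-dependent minimizer is a separate question, which is studied for GCV in [5, 8].

## 2 The influence matrix and loss functions

Let the $L_i$ be bounded on $W$, with $N(L)\cap N(P)=\{0\}$. Then (1.1) has exactly one minimizer for each $y$ and $\lambda>0$ [12]. It is characterized by the normal equation

$$
(y,Lh)=(Lf_\lambda,Lh)+n\lambda(Pf_\lambda,Ph)_W\qquad\text{for all }h\in W,
$$

so it depends linearly on $y$. Taking for $h$ the regularized solution $h_\lambda$ belonging to another data vector $z$, we get

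$$
(y,Az)=(Ay,Az)+n\lambda(Pf_\lambda,Ph_\lambda)_W .
$$

The right-hand side is symmetric in $y$ and $z$, so $A$ is symmetric. Setting $z=y$ gives

$$
y^T(A-A^2)y=n\lambda\|Pf_\lambda\|_W^2\ge 0, \tag{2.1}
$$

and hence the eigenvalues of $A$ lie in $[0,1]$. For a discrete problem with penalty $\|Mf\|^2$, everything in this paper holds with $(Mf,Mh)$ in place of $(Pf,Ph)_W$.

Our standing assumption on the errors is that of [10]:

$$
\varepsilon_1,\dots,\varepsilon_n\ \text{are independent},\qquad E\varepsilon_i=0,\qquad E\varepsilon_i^2=\sigma^2,\qquad E\varepsilon_i^4\le\kappa\sigma^4, \tag{2.2}
$$

where $\sigma>0$ and $\kappa\ge1$ do not depend on $i$ or $n$. Write $\hat\sigma^2=n^{-1}\|\varepsilon\|^2$. We usually omit the argument $\lambda$.

With $d=(I-A)Lf_0$, the error vector and the residual vector are

$$
Lf_\lambda-Lf_0=A\varepsilon-d,\qquad (I-A)y=(I-A)\varepsilon+d. \tag{2.3}
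$$

So the prediction error $R=n^{-1}\|Lf_\lambda-Lf_0\|^2$ has expectation (the risk)

$$
\rho\equiv ER=b^2+\sigma^2\mu_2,\qquad b^2=n^{-1}\|d\|^2. \tag{2.4}
$$

By linearity, $f_\lambda-Ef_\lambda$ is the regularized solution for the data $\varepsilon$. Therefore, by (2.3) and (2.1),

$$
n^{-1}E\|Lf_\lambda-ELf_\lambda\|^2=\sigma^2\mu_2,\qquad E\|Pf_\lambda-EPf_\lambda\|_W^2=\sigma^2\mu_{12}. \tag{2.5}
$$

For a nonrandom weight $w\ge0$, the loss associated with (1.3) is

$$
\overline R=\gamma R+(1-\gamma)\sigma^2w. \tag{2.6}
$$

By (2.5), the choices $w=\mu_2$ and $w=\mu_{12}$ give exactly the robustified and strong robustified losses of [10]. Their expectations are the robust risk and the strong robust risk. For $w=\mu_{12}$, the functions $\overline V$ and $\overline R$ are written $\overline V_1$ and $\overline R_1$ in [10].

## 3 A variance bound for the loss and GCV functions

**Lemma 3.1** *Let $B$ be a nonrandom symmetric matrix with eigenvalues $\beta_1,\dots,\beta_n\in[0,1]$, let $\beta$ be their average, and let $s=\sum_i(\beta_i-\beta)^2$. For a nonrandom $h\in\mathbb R^n$, define*

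$$
Q(B,h)=n^{-1}\|B\varepsilon+h\|^2-\beta^2\hat\sigma^2 .
$$

*If the errors satisfy (2.2), then*

$$
EQ=n^{-1}\bigl(\|h\|^2+\sigma^2s\bigr)\qquad\text{and}\qquad \operatorname{Var}Q\le16\kappa\sigma^2n^{-1}EQ .
$$

**Proof.** With $H=B^2-\beta^2I$, we have $nQ=\|h\|^2+2(Bh)^T\varepsilon+\varepsilon^TH\varepsilon$ and

$$
\operatorname{tr}H=s,\qquad \operatorname{tr}H^2=\sum_i(\beta_i+\beta)^2(\beta_i-\beta)^2\le4s .
$$

The first relation gives $EQ$. The variables $\varepsilon_i\varepsilon_j$, $i\le j$, are pairwise uncorrelated, so

$$
\operatorname{Var}(\varepsilon^TH\varepsilon)=\sum_iH_{ii}^2\operatorname{Var}(\varepsilon_i^2)+2\sigma^4\sum_{i\ne j}H_{ij}^2\le2\kappa\sigma^4\operatorname{tr}H^2\le8\kappa\sigma^4s .
$$

The linear term has variance $4\sigma^2\|Bh\|^2\le4\sigma^2\|h\|^2$. The variance of a sum of two terms is at most twice the sum of their variances, so

$$
\operatorname{Var}(nQ)\le8\sigma^2\|h\|^2+16\kappa\sigma^4s\le16\kappa\sigma^2\,nEQ.\qquad\square
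$$

By (2.3) and (1.2), the loss and the GCV function both have this form (for $\mu_1<1$, so that $V$ is defined):

$$
Q_R\equiv Q(A,-d)=R-\mu_1^2\hat\sigma^2,\qquad Q_V\equiv Q(I-A,d)=(1-\mu_1)^2(V-\hat\sigma^2). \tag{3.1}
$$

The matrices $A$ and $I-A$ have the same value $s=n(\mu_2-\mu_1^2)$. Hence the lemma and (2.4) give, for both $Q=Q_R$ and $Q=Q_V$,

$$
E(Q/\rho)=1-\frac{\sigma^2\mu_1^2}{\rho},\qquad \operatorname{Var}(Q/\rho)\le\frac{16\kappa\sigma^2}{n\rho}. \tag{3.2}
$$

## 4 Asymptotic properties of the robust GCV functions

### 4.1 Asymptotic behaviour of RGCV and R$_1$GCV

Let $\lambda=\lambda(n)>0$ be nonrandom. All limits are taken as $n\to\infty$, and the conditions are numbered as in [10].

**Condition C1.** $n\,ER(\lambda)\to\infty$.

**Condition C2.** $\mu_1^2(\lambda)/\mu_2(\lambda)\to0$.

The results of [10] assume in addition Condition C3, $\mu_2\to0$, for RGCV and Condition C4, $\mu_{12}\to0$, for R$_1$GCV. In our notation, both say that $w\to0$.

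**Theorem 4.1** *Suppose that (2.2), C1 and C2 hold. Fix $\gamma\in(0,1)$ and let $w=w(n)\ge0$ be nonrandom. Then*

$$
\overline R-E\overline R=o_P(E\overline R). \tag{4.1}
$$

*Moreover,*

$$
\overline V-\overline R-\gamma\hat\sigma^2=o_P(\overline R) \tag{4.2}
$$

*holds if and only if $\min\{w,ER\}\to0$. In that case, the left-hand sides of (4.1) and (4.2), divided by $E\overline R$, tend to $0$ in mean square.*

**Proof.** Since $\mu_2\le\mu_1$ and $\rho\ge\sigma^2\mu_2$, both $\mu_1$ and $\sigma^2\mu_1^2/\rho$ are at most $\mu_1^2/\mu_2$, so they tend to $0$ by C2. Then (3.2) and C1 show that $Q_R/\rho$ and $Q_V/\rho$ tend to $1$ in mean square. So does $Z=\hat\sigma^2/\sigma^2$, which has mean $1$ and variance at most $\kappa/n$. By (3.1), the same is true of

$$
X\equiv\frac R\rho=\frac{Q_R}{\rho}+\frac{\sigma^2\mu_1^2}{\rho}Z
\qquad\text{and}\qquad
Y\equiv\frac{V-\hat\sigma^2}{\rho}=\frac{Q_V}{(1-\mu_1)^2\rho}.
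$$

We have $E\overline R=\gamma\rho+(1-\gamma)\sigma^2w$. Put $\theta=\gamma\rho/E\overline R\in(0,1]$ and $\eta=(1-\gamma)w\rho/E\overline R$. Substituting $R=\rho X$ and $V=\rho Y+\sigma^2Z$ in (2.6) and (1.3) gives

$$
\frac{\overline R-E\overline R}{E\overline R}=\theta(X-1),\qquad
\frac{\overline V-\overline R-\gamma\hat\sigma^2}{E\overline R}=\theta(Y-X)+(1-\theta)(Z-1)+\eta Y .
$$

Every term on the right-hand sides, except possibly $\eta Y$, tends to $0$ in mean square. This proves (4.1), and so $o_P(\overline R)$ and $o_P(E\overline R)$ have the same meaning. As $Y\to1$ and $\eta$ is nonrandom, (4.2) holds if and only if $\eta\to0$, and then $\eta Y\to0$ in mean square. Finally, $E\overline R$ lies between two positive constant multiples of $\max\{w,\rho\}$, so $\eta$ lies between two positive constant multiples of $\min\{w,\rho\}$. $\square$

Parts (a) and (b) of the next result contain Theorems 4.1 and 4.3 of [10], respectively. Part (c) shows that C4 is unnecessary in the usual setting.

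**Corollary 4.1** *Suppose that (2.2), C1 and C2 hold, and fix $\gamma\in(0,1)$. Then (4.1), (4.2) and the mean square conclusion of Theorem 4.1 are valid*

*(a) for RGCV;*

*(b) for R$_1$GCV, if C4 holds;*

*(c) for R$_1$GCV without C4, if $f_0\in W$ and $\|Pf_0\|_W$ is bounded in $n$, in particular if $W$, $P$ and $f_0\in W$ are fixed.*

**Proof.** For (a), $w=\mu_2\le\mu_1\to0$. For (b), $w=\mu_{12}\to0$ by assumption. For (c), consider (1.1) with the exact data $Lf_0$. Its minimum is at least $b^2$ and at most its value at $f_0$, so $b^2\le\lambda\|Pf_0\|_W^2$. Since $\mu_{12}\le\mu_1/\lambda$, it follows that

$$
\min\{\mu_{12},\rho\}\le(\mu_{12}b^2)^{1/2}+\sigma^2\mu_2\le\mu_1^{1/2}\|Pf_0\|_W+\sigma^2\mu_1\to0.\qquad\square
$$

Theorem 4.1 also applies to the family R$_\nu$GCV of [10]. There the variance of $Lf_\lambda$ is measured in a squared seminorm $z^TGz$, with $G$ nonrandom and positive semidefinite. This variance equals $\sigma^2w$ with $w=\operatorname{tr}(AGA)$.

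For comparison, the route through [3] uses the unbiased risk estimate $U=n^{-1}\|(I-A)y\|^2+2\sigma^2\mu_1$. It bounds a linear and a quadratic term in $R-ER$, and a further such pair in $U-R-\hat\sigma^2$. It then has to treat the terms of

$$
(1-\mu_1)^2(V-R-\hat\sigma^2)=(U-R-\hat\sigma^2)+\mu_1(2-\mu_1)R+2\mu_1(\hat\sigma^2-\sigma^2)-\mu_1^2\hat\sigma^2 .
$$

The symmetry (3.1) makes $U$, the second pair of estimates and this expansion unnecessary.

### 4.2 Asymptotic behaviour of modified GCV

For a constant $c>1$, the modified GCV function (see [6]) is

$$
V_c=\frac{n^{-1}\|(I-A)y\|^2}{(1-c\mu_1)^2}.
$$

The following is Theorem 4.2 of [10]. Since $V_c$ and $\overline V$ are both nonrandom multiples of $V$, it can be proved by comparing the multipliers.

**Corollary 4.2** *Suppose that (2.2) and C1 hold, that $\mu_1\to0$, and that $\mu_1/\mu_2$ has a finite limit $\ell$. Take $w=\mu_2$ and $1/\gamma=1+2(c-1)\ell$. Then*

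$$
\gamma^{-1}\overline V-V_c=o_P(\overline R)\qquad\text{and}\qquad V_c-\gamma^{-1}\overline R-\hat\sigma^2=o_P(\overline R).
$$

**Proof.** The hypotheses imply C2, and $\gamma\in(0,1)$ because $\ell\ge1$. We have $\gamma^{-1}\overline V=(1+2(c-1)\ell\mu_2)V$, while $V_c$ is $V$ multiplied by

$$
\frac{(1-\mu_1)^2}{(1-c\mu_1)^2}=1+2(c-1)\mu_1+O(\mu_1^2)=1+2(c-1)\ell\mu_2+o(\mu_2).
$$

Thus $\gamma^{-1}\overline V-V_c=o(1)\,\mu_2V$. With $X$, $Y$ and $Z$ as in the proof of Theorem 4.1,

$$
\mu_2V/\rho=\mu_2Y+(\sigma^2\mu_2/\rho)Z=O_P(1),
$$

so the difference is $o_P(\rho)$. It is therefore $o_P(\overline R)$, since $\overline R\ge\gamma\rho X$ and $X\to1$. This is the first assertion, and combining it with Corollary 4.1(a) gives the second. $\square$
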